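# Obtaining discriminative classifiers from generative models by a single normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Azeraf, Monfrini, and Pieczynski showed that the Bayesian classifier of a generative model can be computed from the prior and from ratios of local posterior distributions. Their proof expands the likelihood, inverts each factor, collects the observation laws in an auxiliary function, and returns to the posterior. We give a three-sentence proof without this round trip. Written with joint laws, the hypothesis relates four marginals, and normalizing them gives the posterior recursion whose product is the result. The proof covers the whole statement, with discrete or continuous observations, and allows hidden configurations of probability zero. The same operation also gives a discriminative classifier for Pairwise Markov Chains.

## 1 Introduction

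A hidden variable $x$ can be estimated from an observation $y$ either generatively, through $p(x)$ and $p(y|x)$, or discriminatively, through laws of hidden variables given observed ones [2]. Azeraf, Monfrini, and Pieczynski [1, Proposition 2.1] established a general formula converting the first kind of computation into the second.

Particular cases have a long history. Hybrid speech recognizers replace $p(y_t|x_t)$ with the "scaled likelihood" $p(x_t|y_t)/p(x_t)$ [3], [4], and the discriminative Kalman filter puts this ratio in a filtering recursion [5]. The Hidden Markov Chain (HMC), Naive Bayes, and Pooled Markov Chain cases are treated in [6], [7], and [8], respectively. Later works give a more concise HMC proof [9], a short derivation for conditionally independent observations [10, Appendix A.1], and a related factorization for Markov observations [11]. The usual argument substitutes the Bayes rule into each factor of the likelihood. The only published proof of the general formula that we know is that of [1].

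Our contribution is to notice that the formula is the normalized form of its own hypothesis. Take the Naive Bayes, whose independence assumption reads

$$p(x,y_{1:t})=p(x,y_{1:t-1})\,\frac{p(x,y_t)}{p(x)}.$$

Fix the observations, and rescale each term so that it sums to one over $x$. This gives

$$p(x|y_{1:t})\propto p(x|y_{1:t-1})\,\frac{p(x|y_t)}{p(x)},$$

which already is the discriminative classifier in recursive form. The general case needs nothing more.

Section 2 contains the statement and its proof. Sections 3 and 4 apply it to Naive Bayes and Markov models. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Computing the Posterior Distribution by Normalizing Marginals

Let $x=(x_1,\ldots,x_T)$ have components in a finite set $\Lambda$, and let $y=(y_1,\ldots,y_{T'})$ have components in a discrete or continuous space $\Omega$. As in [1], $p$ denotes probabilities or densities. We split $x$ into the components to be estimated, $x_H\in\Lambda_+$, and the others, $x_O\in\Lambda_-$.

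Conditional laws are quotients of marginals, and a quotient with zero denominator is set to $0$. Conditioning on the empty set has no effect.

**Definition 2.1.** *A context of $y_t$ is a set $A^t$ of components of $x$ and of $y_{1:t-1}$ such that*

$$p(y_t|x,y_{1:t-1})=p(y_t|A^t)\quad\text{whenever } p(x,y_{1:t-1})>0. \tag{1}$$

*Its hidden and observed parts are denoted by $A_x^t$ and $A_y^t$.*

The sets used in [1] are minimal contexts. We do not need minimality.

We fix an observation $y$ whose marginals $p(y_C)$, $C\subseteq\{1,\ldots,T'\}$, are all positive and finite, which holds with probability one. In the continuous case, identities between densities are understood for almost every $y$. The sign $\propto$ means equality up to a positive factor independent of $x$.

**Proposition 2.1** ([1]). *For any model $p(x,y)$ and any contexts $A^1,\ldots,A^{T'}$,*

$$p(x_H|y)\propto\sum_{x_O\in\Lambda_-}p(x_O,x_H)\prod_{t=1}^{T'}\frac{p(A_x^t|y_t,A_y^t)}{p(A_x^t|A_y^t)}. \tag{2}$$

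*Hence the Bayesian classifier $\phi(y)=\operatorname{argsup}_{x_H\in\Lambda_+}p(x_H|y)$ is obtained by maximizing the right-hand side. This construction is discriminative whenever that side is evaluated without $p(x,y)$ or $p(y|x)$.*

**Proof.** Written with joint laws, hypothesis (1) is

$$p(x,y_{1:t})=p(x,y_{1:t-1})\,\frac{p(A_x^t,y_t,A_y^t)}{p(A_x^t,A_y^t)}. \tag{3}$$

Conditioning any of these four laws on the observations it contains divides it by a positive number independent of $x$, so

$$p(x|y_{1:t})\propto p(x|y_{1:t-1})\,\frac{p(A_x^t|y_t,A_y^t)}{p(A_x^t|A_y^t)}. \tag{4}$$

Applying (4) for $t=1,\ldots,T'$, starting from $p(x)$, and summing over $x_O$ gives (2), whose two sides therefore have the same maximizers. □

**Remark 2.1.** *No positivity assumption on hidden configurations is used. If $p(x,y_{1:t-1})=0$, both sides of (3) vanish. Dividing by positive numbers neither creates nor removes zeros, so the passage to (4) respects our convention on quotients.*

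**Remark 2.2.** *With $x_H=x$, (2) determines the whole posterior distribution. It thus gives the Bayesian classifier for every loss function.*

## 3 Normalization in Naive Bayes based models

Let $x$ be a single class variable, and suppose that, given $x$, the observations $y_{1:T}$ form a Markov chain of order $k$. We can take $A_x^t=\{x\}$ and $A_y^t=\{y_{t-k},\ldots,y_{t-1}\}$, omitting indices smaller than one. Then (2) is

$$p(x|y_{1:T})\propto p(x)\prod_{t=1}^{T}\frac{p(x|y_{t-k:t})}{p(x|y_{t-k:t-1})}. \tag{5}$$

The orders $k=0$, $1$, and $2$ give the classifiers of the three models of [1, Section 3]: the Naive Bayes, the Pooled Markov Chain, and the Pooled Markov Chain of order 2.

## 4 Normalization in Hidden and Pairwise Markov Chains

In an HMC of order one or two, $T'=T$ and $\{x_t\}$ is a context of $y_t$, so

$$p(x|y)\propto p(x)\prod_{t=1}^{T}\frac{p(x_t|y_t)}{p(x_t)}. \tag{6}$$

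In the HMC+ of [1], $x$ is a Markov chain, $A^1=\{x_1\}$, and $A^t=\{x_{t-1},x_t\}$ for $t\geq2$. Expanding $p(x)$ in (2) gives

$$p(x|y)\propto p(x_1|y_1)\prod_{t=2}^{T}\frac{p(x_{t-1},x_t|y_t)}{p(x_{t-1})}. \tag{7}$$

The step from (3) to (4) applies to any identity between products and quotients of marginals, whether or not it has the form "prior times likelihood".

**Example 4.1.** *In a Pairwise Markov Chain [13], only the sequence of pairs $(x_t,y_t)$ is assumed to be Markov:*

$$p(x,y)=p(x_1,y_1)\prod_{t=2}^{T}\frac{p(x_{t-1},x_t,y_{t-1},y_t)}{p(x_{t-1},y_{t-1})}.$$

*Normalizing each term gives*

$$p(x|y)\propto p(x_1|y_1)\prod_{t=2}^{T}\frac{p(x_{t-1},x_t|y_{t-1},y_t)}{p(x_{t-1}|y_{t-1})}. \tag{8}$$

*Unlike (2), this formula does not contain $p(x)$, which need not be Markov here. Each factor involves at most two consecutive hidden variables, so the usual Viterbi and Forward-Backward recursions apply. This extends the discriminative classifiers of [9] to Pairwise Markov Chains, a direction suggested at the end of that paper.*

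## 5 Proofs by Inversion and by Normalization

The proof in [1] defines $\kappa(y)=\prod_t p(y_t|A_y^t)^{-1}$ and transforms $p(y|x)$ through six equalities. Two more equalities give $\kappa(y)p(x_H,y)$, which is finally compared with the posterior. The proof above has two displayed relations, the first being the hypothesis. It introduces no auxiliary function and never forms the likelihood $p(y|x)$.

Part of this saving comes from the sign $\propto$. For a stricter comparison, we therefore compress the proof of [1] in the manner of [10]:

$$\begin{aligned}
p(x|y)&\propto p(x)p(y|x)=p(x)\prod_t p(y_t|x,y_{1:t-1})\\
&=p(x)\prod_t p(y_t|A^t)\propto p(x)\prod_t\frac{p(A_x^t|y_t,A_y^t)}{p(A_x^t|A_y^t)}.
\end{aligned} \tag{9}$$

Even in this form, the argument applies the Bayes rule globally to go from the posterior to the likelihood. It then applies it again, conditionally on each $A_y^t$, to come back. In Section 2, one operation replaces both inversions, as Table 1 shows.

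| Step | Compressed earlier proof (9) | Proof of Section 2 |
|---|---|---|
| Use of the model | Hypothesis (1) | Hypothesis (1), written as (3) |
| Conversion | Global Bayes inversion, then conditional inversion of each factor | Termwise normalization of (3) |
| Assembly over $t$ | Chain rule for $p(y\mid x)$ | Iteration of (4) |

TABLE 1: Steps of the two proofs, before the common summation over $x_O$

The gain over (9) is modest, since that argument is already short, and we claim no new probabilistic principle. Both proofs rest on the definition of conditional probability. Identity (3) is a standard form of conditional independence [12, Chapter 3], quotients of marginals occur as intermediate expressions in [1] and [8], and recursions with posterior-to-prior ratios appear in [4], [5], [6]. The simplification consists in starting from (3) and normalizing both sides at once, after which nothing remains to be rearranged.

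## 6 Conclusion and perspectives

We proved the conversion formula of [1], at full strength, by normalizing the four marginals in its hypothesis and iterating. The same operation turned the law of a Pairwise Markov Chain into a classifier built from local posteriors only.

A model generally admits several factorizations into marginals, and each yields a discriminative construction. These agree when the local posteriors are exact, but may differ once the latter are learned. Finding which is least sensitive to estimation errors is a natural next question.
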